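\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}

\title{One Unit and Two Codes: A Short Proof of the\\ Amortisation Gap in Sparse Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse autoencoders (SAEs) infer sparse codes with one linear map followed by a nonlinearity. O'Neill, Gumran and Klindt proved that such an encoder cannot recover all sparse codes from a lower-dimensional projection, even when the projection determines them uniquely. We give a simpler proof, which looks at one encoder unit and writes down two codes that it cannot tell apart. The only fact required is that more than $M$ vectors in $\R^M$ are linearly dependent. The activation function is never evaluated, so the same few lines cover every scalar activation, every bias and every encoder width, for both signed and non-negative codes.
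\end{abstract}

\section{Introduction}

Neural networks appear to store more features than they have dimensions \citep{elhage}, and sparse autoencoders (SAEs) are a standard tool for reading these features out \citep{bricken}. An SAE replaces the per-input optimisation of sparse coding by a single forward pass. The accuracy lost in this exchange is called the \emph{amortisation gap}.

\citet[Theorem 3.1]{oneill} showed that the gap cannot vanish. Their proof tests a ReLU encoder on every source and every pair of sources. It solves the resulting constraints for all $N^2$ entries of a pre-activation matrix, and finds that this matrix has too large a rank.

In this paper, we show that there is no need to solve for the encoder. Some dictionary vector is a linear combination of the others. An encoder unit turns each dictionary vector into a number, and a linear combination of \emph{numbers} is a multiple of just one of them. The unit therefore confuses one source with a multiple of another, before its nonlinearity is applied.

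\section{Background and Related Work}

\subsection{Compressed Sensing and Sparse Codes}\label{sec:cs}

A code $s\in\R^N$ lists the values of $N$ sources and is drawn from a distribution $P_S$. We observe $x=Ds$, where the dictionary $D\in\R^{M\times N}$ has columns $d_1,\dots,d_N$. We write $e_1,\dots,e_N$ for the standard basis of $\R^N$, and call a vector $K$-sparse if it has at most $K$ non-zero entries.

The setting of \citet{oneill}, which we call the \emph{compressed sensing setting}, has three hypotheses:
\begin{enumerate}
\item $K\ge2$, and $\supp(P_S)$ is the union of the $K$-dimensional coordinate subspaces, that is, the set of $K$-sparse vectors.\footnote{Their statement says ``a union'' of such subspaces. Their proof uses every pair of sources, and their Appendix B specifies all $K$-sparse codes. Note 1 in our Appendix~\ref{app:proof} covers the smaller unions as well.}
\item $K\log(N/K)\le M<N$.
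\item $D$ has the restricted isometry property: for some $\delta<1$, every $2K$-sparse $v$ satisfies $(1-\delta)\|v\|_2^2\le\|Dv\|_2^2\le(1+\delta)\|v\|_2^2$.
\end{enumerate}
Taking $v=s-s'$ shows that distinct $K$-sparse codes have distinct observations. Unconstrained sparse inference therefore makes no error in this setting, and any error in an SAE's codes is an amortisation gap.

\subsection{Sparse Autoencoders}\label{sec:sae}

A \emph{linear-nonlinear (L-NL) unit} is a function
\[
g(x)=\sigma(w^\top x+b),\qquad w\in\R^M,\quad b\in\R,\quad \sigma:\R\to\R \text{ arbitrary}.
\]
An \emph{L-NL encoder} is a list of such units, of any length. A unit \emph{recovers source $i$} if it returns that source up to sign:
\begin{equation}\label{eq:recover}
|g(Ds)|=|s_i|\qquad\text{for all } s\in\supp(P_S).
\end{equation}
The encoder has \emph{zero amortisation gap} if each source is recovered by one of its units. This allows the sources to be permuted, and any rescaling can be absorbed into $\sigma$. The condition refuted by \citet{oneill}, that $\max(0,W_eDs)=|s|$ entrywise for an encoding matrix $W_e$, is a special case.

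\subsection{Limits of Shallow Inference}

\citet{elhage} describe the response of a readout to the other features as \emph{interference}, which is the effect we exploit. \citet{bamberger} showed that signed $1$-sparse vectors already defeat bias-free ReLU networks with one hidden layer. \citet{garg} bound the dimension needed for approximate linear readout, and \citet{pacela} study the gap empirically under distribution shift. Closest in viewpoint is the work of \citet{vafaii}, who also isolate a single unit with an arbitrary scalar nonlinearity, in a noisy model with binary sources.

Exhibiting two signals with equal measurements is a classical device. It underlies the spark criterion for uniqueness of sparse representations \citep{donoho}. We apply it to the one measurement $w^\top Ds$ that a unit makes.

\section{Methods}

We state the theorem under weaker hypotheses than the original, since the proof uses no more, and then illustrate the argument.

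\subsection{Theory: A Source That No Unit Recovers}

\begin{theorem}[SAE Amortisation Gap]\label{thm:main}
Let $D\in\R^{M\times N}$ with $1\le M<N$. Suppose that $\supp(P_S)$ contains either
\begin{enumerate}
\item[(a)] all $1$-sparse vectors, or
\item[(b)] all non-negative $2$-sparse vectors.
\end{enumerate}
Then there is a source that no L-NL unit recovers. In particular, in the compressed sensing setting, every SAE with an L-NL encoder has a non-zero amortisation gap.
\end{theorem}

Appendix~\ref{app:proof} contains the proof. The last sentence is the theorem of \citet{oneill}, whose support satisfies both (a) and (b). Either case alone thus gives their result. We keep (b) because ReLU codes are non-negative, and it shows that the gap is not caused by signs.

\subsection{An Example in Two Dimensions}

Take $d_1=(1,0)$, $d_2=(0,1)$ and $d_3=d_1+d_2$, and try to read source $3$ with $w=(1,1)$. The codes $e_3$ and $2e_1$ have different observations, $(1,1)$ and $(2,0)$, but both give $w^\top x=2$. Source $3$ is present in one code and absent in the other, and no bias or activation can restore the distinction. To avoid every such collision, $w$ would have to be orthogonal to both $d_1$ and $d_2$. It would then be orthogonal to $d_3$ as well, and would confuse $e_3$ with $0$.

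\section{Discussion}

The gap arises because each unit reduces the observation to one number. A better scalar activation cannot remove it, and neither can more units. The same pair of codes, after scaling or shifting, also gives an explicit lower bound on the error and rules out exact recovery by top-$k$ and gated encoders (Appendix~\ref{app:proof}, Notes 2 and 4). Multilayer and iterative encoders escape the argument because each of their output values can depend on several projections of the input.

\paragraph{Limitations} Like the original, Theorem~\ref{thm:main} concerns exact recovery over the whole support. It needs amplitudes that vary continuously, so it does not apply to binary codes. It does not exclude a small average error, and it says nothing about the dictionary that training finds.

\appendix

\section{Proof of the Amortisation Gap}\label{app:proof}

\noindent\textbf{Theorem~\ref{thm:main}} (restated). \emph{Let $1\le M<N$, and let $\supp(P_S)$ contain (a) all $1$-sparse vectors or (b) all non-negative $2$-sparse vectors. Then there is a source that no L-NL unit recovers.}

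\medskip
\noindent\fbox{\textbf{Approach:} Find two codes that differ in source $i$ but give a unit the same input.}

\begin{proof}
Since $M<N$, some column $d_i$ is a linear combination of the others. Take any unit, with weight vector $w$. Then
\[
w^\top d_i=c\,w^\top d_j\qquad\text{for some } j\ne i \text{ and } c\in\R.
\]
Indeed, any $j\neq i$ with $w^\top d_j\ne0$ will do, and if there is none, then $w^\top d_i=0$ and we take $c=0$. For every $t$, the codes
\begin{equation}\label{eq:pair}
s=e_i+t\,e_j\qquad\text{and}\qquad s'=(c+t)\,e_j
\end{equation}
therefore satisfy $w^\top Ds=w^\top Ds'$, so the unit gives them the same output. Both lie in $\supp(P_S)$ if we take $t=0$ in case (a), or $t=\max(0,-c)$ in case (b). But $s_i=1$ and $s'_i=0$, so the unit does not recover source $i$.
\end{proof}

\noindent\textbf{Notes:} The proof above is complete. The following extend it and show that its hypotheses are needed.

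\begin{enumerate}
\item \emph{Smaller unions of subspaces.} A $K$-dimensional subspace of $K$-sparse vectors is a coordinate subspace, because a real vector space is not a finite union of proper subspaces. So any union of such subspaces satisfies (a), provided each of the $N$ sources is sometimes active. The original proof assumes this proviso too.

For ReLU it can be dropped. The support still contains some axis $\R e_i$, and along it the output $u\mapsto\max(0,u\,w^\top d_i+b)$ is non-negative and monotone, so it cannot equal $|u|$. We do not use this remark as our proof because it concerns only signs: it applies even to $D=I$, and says nothing about non-negative codes or general $\sigma$.

\item \emph{Bounded codes and the size of the gap.} Suppose that (a) or (b) holds only within the ball $\|s\|_1\le r$, where $r>0$. Take a linear dependence among $M+1$ columns, and let $i$ index its largest coefficient in absolute value. Then $d_i=\sum_{k\ne i}\lambda_kd_k$ with $\sum_k|\lambda_k|\le M$. Choosing $j\ne i$ to maximise $|w^\top d_j|$ gives $|c|\le M$, so both codes in \eqref{eq:pair} have $\ell_1$ norm at most $M+1$. After scaling by $r/(M+1)$ they lie in the support and still give equal outputs. Hence every L-NL unit $g$ satisfies
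\[
\sup_{s\in\supp(P_S),\ \|s\|_1\le r}\bigl|\,|g(Ds)|-|s_i|\,\bigr|\;\ge\;\frac{r}{2(M+1)}.
\]
As a bound over all dictionaries, this is optimal up to a factor of $2$. Let $N=M+1$, and let the rows of $D$ be an orthonormal basis of $(1,\dots,1)^\perp$. Then for every $i$, the value $d_i^\top Ds=s_i-\frac1N\sum_ks_k$ is within $r/(M+1)$ of $s_i$ on the ball.

\item \emph{Expected error.} If $\sigma$ is continuous, the error in \eqref{eq:recover} is a continuous function of $s$ that is positive at a point of the support. Every neighbourhood of that point has positive probability, so the expected error is positive.

\item \emph{Top-$k$ and gated encoders.} In these encoders \citep{gao,gated}, each output is either $0$ or $\sigma(w^\top x+b)$, and the choice may depend on all of $x$. Assume (b), and add $e_i$ to both codes in \eqref{eq:pair}. They remain non-negative and $2$-sparse, they share a pre-activation $z$, and source $i$ now takes the values $2$ and $1$. Recovery would require both outputs to be non-zero, and hence $|\sigma(z)|=2$ and $|\sigma(z)|=1$, which is impossible.

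\item \emph{Sharpness.} The proof applies to every $i$ for which $d_i$ lies in the span of the other columns. For any other $i$, some $w$ is orthogonal to the other columns and has $w^\top d_i=1$, so that $w^\top Ds=s_i$. Under (a) or (b), the recoverable sources are therefore exactly those whose columns lie outside the span of the rest. Also, $2$ cannot be lowered to $1$ in (b). For the antipodal dictionary $D=(1,-1)$ of \citet{elhage}, the units $\max(0,x)$ and $\max(0,-x)$ recover all non-negative $1$-sparse codes.
\end{enumerate}

\section{Relating This Proof to Earlier Arguments}\label{app:compare}

The simplest earlier proof of the theorem that we know is the original one. It has four steps. It bounds the rank of a pre-activation matrix by $M$, inverts the ReLU to turn recovery into linear constraints, tests every pair of sources to eliminate the off-diagonal entries, and concludes that the rank is $N$. Our proof shares its dimension count, in the form of one linear dependence. The other three steps are replaced by the division that defines $c$.

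\begin{center}
\begin{tabular}{lll}
\toprule
 & \citet{oneill} & This paper\\
\midrule
Units examined & $N$ & $1$\\
Codes tested & $N+\binom N2$ & $2$\\
Activation & ReLU & any scalar function\\
Bias & extension stated without proof & included\\
Sources that must co-occur & every pair & none in case (a)\\
Conclusion & some code fails & one of two explicit codes fails\\
\bottomrule
\end{tabular}
\end{center}

Two later results treat related questions with heavier tools. \citet{garg} use a rank bound of Alon and Tur\'an's theorem to show that, in a suitable parameter range, linear readout to fixed accuracy needs $M=\Omega\bigl(\frac{K^2}{\log K}\log\frac NK\bigr)$. They extend the bound to readouts with an activation and a bias. Their conclusion is quantitatively stronger than ours for small $M$, but it does not cover every $M<N$.

\citet[Proposition 4.1]{vafaii} consider independent Bernoulli sources with Gaussian noise. They show that no L-NL unit computes the posterior probability of a source whose column is neither orthogonal nor parallel to some other column. Their proof shows that the gradient of the posterior log-odds changes direction with the input. In the noiseless sparse setting, the pair \eqref{eq:pair} does this job without probability or calculus.

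\end{document}
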